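# Clean Gradients Recover Curvature: When Target Noise Is Needed, and How Much

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated target noise makes the Generalised Gauss–Newton (GGN) matrix visible in the covariance of mini-batch gradients, at the price of a corrupted gradient or a second backward pass. We ask whether the noise is needed. For the logistic and squared losses it is not: the joint law of the ordinary batch loss and batch gradient determines the GGN, even for a misspecified model. For the logistic loss, three clean batches with one extra scalar each give an unbiased estimate. With three or more classes noise is necessary, and we identify exactly what clean gradients leave undetermined. Our main theorem gives the minimax risk, up to constants, at every noise budget and over all adaptive perturbation schemes. Without noise, $K$ batches of size $n$ in dimension $d$ give squared error of order $nd/K$ for the logistic loss and $(nd/K)^{2/5}$ for least squares with Gaussian residuals. Finally, weak independent Rademacher noise can require a factor $\sqrt n$ more batches than correlated noise of the same energy.

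## 1 Introduction

A training pipeline usually exposes the model outputs, the targets and one averaged gradient per mini-batch. Preconditioning and uncertainty estimation also require curvature, which depends on the per-example Jacobians.

Jamshidi, Haitsiukevich, Gionis and Puolamäki [1] recover it with the Calibrated Noisy Gradient Covariance (CNGC). They observe that the covariance of clean gradients weights each example by its squared residual, which is the wrong weight. They therefore perturb the targets so that the covariance becomes the GGN, and prove that Rademacher noise is the best independent noise for their estimators. Each such probe degrades a gradient or takes an additional backward pass.

The covariance, however, is only one statistic of the clean gradients. This paper asks how much target noise *any* method needs. The starting point is that random batching already perturbs the data. Some batches happen to contain more well-fitted examples than others, and the forward pass shows which. The dependence of the gradient covariance on this fluctuation carries the missing weights.

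**Contributions.** First, we determine what clean gradients identify for the three standard losses (Theorem 3.1). Second, we construct an unbiased noise-free estimator (Theorem 3.2). Third, we characterise the minimax risk at every noise budget by one variational formula, valid for general losses and vector outputs (Theorem 3.3). Fourth, we evaluate this formula for the standard losses and find the sharp least-squares rate when only losses and gradients are logged (Corollary 3.4 and Theorem 3.5). Finally, we show that independent Rademacher noise is suboptimal when the noise is weak (Proposition 3.6).

## 2 Related work

**Curvature from injected randomness.** The closest work is [1], which extends a construction for linear regression [2]. Curvature propagation [3], the Gauss–Newton–Bartlett estimator [4] and Hutchinson-type Fisher estimators [5] also back-propagate random vectors. These papers analyse particular estimators. Our lower bound covers every estimator and every way of spending a given budget of target noise or second backward passes.

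**Curvature from unperturbed gradients.** Second moments of clean gradients give versions of the empirical Fisher matrix, which in general differs from the GGN [6, 7]. Reweighting *per-example* gradients is known to help. Wu et al. [8] divide by squared residual norms, which is exact for least squares. Korbit and Zanon [9] split the softmax GGN into a true-versus-rest term, called Fast Gauss–Newton (FGN), and a positive semidefinite remainder that vanishes for two classes. We show that such reweighting remains possible after the gradients have been averaged. We also show that FGN is exactly the part of the softmax GGN that clean gradients identify.

**Inference from aggregates.** Taking roots of transforms is standard for grouped data [10, 11]. Our unbiased estimator follows the principle of Fisher's $k$-statistics [12], and its amplification of batch fluctuations parallels the label correction of Busa-Fekete et al. [13]. The lower bound uses the duality between linear estimation and testing [14]. The operator-norm upper bound uses directional medians of means, as in [15].

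## 3 Theory and definitions

### 3.1 Definitions

Fix $w\in\mathbb R^d$. The model output is $f=f_w(x)\in\mathbb R^C$. As in [1], the loss is $\ell=A(f)-y^\top f$ with $A$ convex, up to a term depending only on $y$. Write

$$z=(f,y),\qquad r=\nabla A(f)-y,\qquad M=\nabla^2A(f),\qquad J=\nabla_wf\in\mathbb R^{d\times C}.$$

The residual $r$ and the output curvature $M$ are functions of $z$. The per-example gradient is $s=Jr$, and the target is

$$\boxed{G=\mathbb E[JMJ^\top].}$$

A batch consists of $n\ge2$ fresh i.i.d. examples. Its clean gradient is $g=\sum_i s_i/n$ and its total loss is $L=\sum_i\ell_i$.

We use the customary normalisations. The scalar squared loss is $\ell=r^2/2$. The logistic and softmax losses are $\ell=-\log p_y$, where $p_y$ is the predicted probability of the observed class.

We assume nothing about the architecture or the fit of the model. Every joint law of $(z,J)$ arises from an affine model $f_{w'}(x)=f+J^\top(w'-w)$ with input $x=(f,J)$. Our lower bounds therefore hold even when the GGN equals the Hessian.

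For quantitative results, fix the law $Q$ of $z$, which the learner may know. Let $\mathcal P(Q)$ contain all laws of $(z,J)$ with $z\sim Q$ and

$$\mathbb E[(v^\top Ju)^4\mid z]\le1\quad\text{for all unit vectors }u,v.\tag{1}$$

Put $\rho=\mathbb E\|r\|^2$ and $\tau=\mathbb E\operatorname{tr}M$. We assume that both are positive and finite, and that

$$\mathbb E\|r\|^4\le\kappa\rho^2,\qquad \mathbb E(\operatorname{tr}M)^2\le\kappa\tau^2,\qquad \mathbb E\Big(\frac{n\rho}{\sum_{i=1}^{n-1}\|r_i\|^2}\Big)^4\le\kappa.\tag{2}$$

For classification with bounded logits, (2) holds uniformly in $n\ge2$. For least squares with $r\sim N(0,1)$, it holds with $\kappa=96$ for all $n\ge10$. Unless stated otherwise, $\lesssim$ and $\asymp$ hide constants depending only on $\kappa$. All proofs are in Appendix A.

### 3.2 What clean gradients determine

Gradients alone do not determine $G$. In least squares, replacing $(r,J)$ by $(2r,J/2)$ preserves every gradient and divides $G$ by four. The batch loss removes this ambiguity.

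For $\lambda>0$, let $\mathbb E_\lambda[\,\cdot\,]=\mathbb E[e^{-\lambda L}\,\cdot\,]/\mathbb Ee^{-\lambda L}$, and define

$$\boxed{\Gamma(\lambda)=\big(\mathbb Ee^{-\lambda L}\big)^{1/n}\Big(n\operatorname{Cov}_\lambda(g)+\mathbb E_\lambda[g]\,\mathbb E_\lambda[g]^\top\Big).}$$

This matrix depends only on the law of $(L,g)$. The next result does not require (1) or (2).

**Theorem 3.1.** *Suppose that $G$ and $\mathbb E\|s\|^2$ are finite.*

*(a) For the squared loss with $\mathbb P(r=0)=0$, we have $G=\frac12\int_0^\infty\Gamma(\lambda)\,d\lambda$.*

*(b) For the logistic loss, we have $G=\sum_{j\ge1}\Gamma(j)$.*

*(c) For the softmax loss with $C\ge3$, put $F=\sum_{j\ge1}\Gamma(j)$. Over all laws of $(z,J)$ with the given law of $(z,s)$, the GGN ranges over exactly $\{F+P:P\succeq0\}$.*

The matrix $F$ is the population FGN matrix of [9]. By (c), even per-example clean gradients leave the remainder $G-F$ completely undetermined.

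### 3.3 An unbiased estimator from three clean batches

Choose a scalar weight $\phi(z)$, and record $\bar\phi=\sum_i\phi(z_i)/n$ together with each clean batch gradient. For three batches, put $e=g_1-g_2$ and $\operatorname{sym}(X)=(X+X^\top)/2$. Define

$$\boxed{T_\phi=\frac n2\big[n(\bar\phi_1+\bar\phi_2-2\bar\phi_3)+\bar\phi_3\big]ee^\top+n(\bar\phi_1-\bar\phi_2)\operatorname{sym}(eg_3^\top)+\bar\phi_3\operatorname{sym}(g_1g_2^\top).}\tag{3}$$

Two quantities govern its variance and bias:

$$V(\phi)=\rho^2\big(n\operatorname{Var}\phi+(\mathbb E\phi)^2\big),\qquad D(\phi)=\mathbb E\|M-\phi\,rr^\top\|_*,$$

where $\|\cdot\|_*$ is the nuclear norm.

**Theorem 3.2.** *Assume (1) and (2). Let $\phi\in L^2(Q)$ satisfy $\mathbb E[\phi^2\|r\|^4]<\infty$. Then*

$$\mathbb ET_\phi=\mathbb E[\phi\,ss^\top],\qquad \|\mathbb ET_\phi-G\|_{\rm op}\le D(\phi),$$

*and $\mathbb E(v^\top T_\phi v)^2\lesssim V(\phi)+\mathbb E[\phi^2\|r\|^4]$ for every unit vector $v$.*

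For the logistic loss, $M=\phi_*r^2$ with

$$\phi_*=\frac{p_y}{1-p_y}=e^{(2y-1)f}.$$

Thus $T_{\phi_*}$ is exactly unbiased for $G$ whenever $\phi_*\in L^2(Q)$. It leaves the targets and the backward pass unchanged, and it uses only batch averages.

### 3.4 The minimax risk at every noise budget

The learner receives $K$ batches in turn. In each round it sees $z_1,\dots,z_n$ and chooses target perturbations $\xi_1,\dots,\xi_n$. These may be random, biased, correlated and dependent on everything seen so far. It then receives

$$\tilde g=\frac1n\sum_iJ_i(r_i-\xi_i)\qquad\text{at cost}\qquad\min\Big\{1,\frac{\sum_i\|\xi_i\|^2}{\sum_i\|r_i\|^2}\Big\}.$$

The cost is the relative noise energy, capped at the price of sacrificing the batch. Alternatively, the learner may pay $1$ and receive both $\tilde g$ and $g$, as the centred CNGC estimator does.

A learner has *budget* $\delta\in[0,1]$ if its expected total cost is at most $\delta K$ under every law in $\mathcal P(Q)$. Define

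$$\mathcal R_{\rm op}(\delta)=\inf\ \sup_{\mathcal P(Q)}\mathbb E\|\widehat G-G\|_{\rm op}^2,$$

where the infimum is over such learners. Define $\mathcal R_F(\delta)\le\mathcal R_{\rm op}(\delta)$ in the same way, using $\|\widehat G-G\|_F^2/d$.

**Theorem 3.3.** *Under (2), for all $d,C,K\ge1$ and $\delta\in[0,1]$,*

$$\boxed{\mathcal R_F(\delta)\asymp\mathcal R_{\rm op}(\delta)\asymp\inf_{\phi\in L^2(Q)}\Big\{\frac dK\,V(\phi)+\frac d{d+\delta K}\,D(\phi)^2\Big\}.}\tag{4}$$

The formula also describes an optimal method. Split $M$ into $\phi\,rr^\top$ and a remainder. Recover the first part from clean batches, and calibrate the noise to the remainder only. The choice $\phi=0$ corresponds to probing a fraction $\delta$ of the batches and ignoring the others.

**Remark (one scalar suffices).** At $\delta=0$, the upper bound uses only the pairs $(\bar\phi,g)$. Seeing every output and target improves the minimax risk by at most a constant factor.

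### 3.5 Special cases: logistic, squared and softmax losses

**Corollary 3.4.** *With constants depending only on the loss and $Q$,*

$$\mathcal R_F(\delta)\asymp\mathcal R_{\rm op}(\delta)\asymp\frac d{d+\delta K}\,\min\big\{1,\ n(\delta+d/K)\big\}^{\nu}$$

*in each of the following settings.*

| Setting | $\nu$ | Risk at $\delta=0$, $K\ge nd$ |
|---|---|---|
| (a) Logistic loss, bounded logits, non-constant margin $(2y-1)f$ | $1$ | $nd/K$ |
| (b) Squared loss, $r\sim N(0,1)$, $n\ge10$ | $2/5$ | $(nd/K)^{2/5}$ |
| (c) Softmax loss, $C\ge3$, bounded logits | $0$ | $1$ |

The first factor is the rate given by $\phi=0$, and the second is the gain from clean batches. In (a), a clean batch is worth about $1/n$ of a probe, so budgets below $1/n$ do not improve the rate. In (b), examples with nearly zero residual contribute fully to $G$ but barely affect the gradient, which causes the slower rate.

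The batch loss identifies $G$, but it can be a much less efficient scalar to record.

**Theorem 3.5.** *Consider the squared loss with $r\sim N(0,1)$ and $n\ge3$. If only $K\ge2$ clean pairs $(L,g)$ are observed, the minimax squared error over $\mathcal P(Q)$ is of order $K^{-2/n}$, with constants depending on $n$ and $d$.*

For fixed $d$ and $n\ge10$, least squares therefore has three sharp rates. They are $K^{-2/n}$ from losses and gradients, $K^{-2/5}$ from a well-chosen scalar and gradients, and $K^{-1}$ from any fixed positive noise budget.

### 3.6 Weak independent Rademacher noise is suboptimal

In the notation of [1], the noise level $\eta$ below equals $n\beta$.

**Proposition 3.6.** *In setting (a), there is $\eta_0>0$ such that the following holds for $0<\eta\le\eta_0$, with constants depending only on $Q$. Both schemes use one backward pass per batch and cost $\asymp\eta$ per round.*

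*(i) If $\xi_i=\epsilon_i\sqrt{\eta A''(f_i)}$ with independent Rademacher signs, every estimator has worst-case risk*

$$\gtrsim\min\Big\{1,\frac d{K(\eta^2+1/n)}\Big\}.$$

*(ii) A scheme with $\xi_i=\epsilon\sqrt\eta\,A''(f_i)/r_i$, where the whole batch shares one Rademacher sign, has risk*

$$\lesssim\min\Big\{1,\frac d{K\eta}\Big\}.$$

*Both statements hold for either norm.*

By Corollary 3.4, the shared sign is minimax optimal for $\eta\ge1/n$. At $\eta=n^{-1/2}$, independent signs need a factor of order $\sqrt n$ more batches. This is consistent with the optimality result in [1], which compares independent noises for two fixed quadratic estimators.

### 3.7 Algorithm description

Algorithm 1 attains (4) when $\phi$ is a near-minimiser, clipped as in Appendix A.3. Write $N=M-\phi\,rr^\top=N^+-N^-$ for the decomposition into positive and negative parts.

> **Algorithm 1.** For each group of four batches:
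>
> 1. Compute $T_\phi$ from the first three batches, without noise.
> 2. On the fourth batch, compute $\bar b=\sum_i\|N_i\|_*/n$. Set $\pi=0$ if $\delta K<d$ or $D(\phi)=0$. Otherwise set $\pi=\min\{1,\delta\bar b/D(\phi)\}$.
> 3. With probability $1-\pi$, set $U=0$ and go to step 6.
> 4. Draw a uniform sign $\sigma$. Independently for each $i$, draw a sign $\epsilon_i$ and a unit eigenvector $o_i$ of $N_i^\sigma$, the latter with probability proportional to its eigenvalue. Set $\xi_i=\epsilon_i\sqrt{n\operatorname{tr}N_i^\sigma}\,o_i$, with $\xi_i=0$ if $N_i^\sigma=0$.
> 5. Compute $h=g-\tilde g$ and $U=2\sigma hh^\top/\pi$.
> 6. Record $Z=T_\phi+U$.
>
> Return the average of the recorded matrices. For the operator norm, combine them by Lemma A.1.

The vector $h$ can also be obtained in a single pass, by using the perturbation $r_i-\xi_i$ and giving up that batch's clean gradient.

## 4 Conclusion and future work

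Target noise is needed to identify only the part of the output curvature that is not a multiple of $rr^\top$. For the rest, noise can be exchanged for clean batches, and (4) gives the best exchange up to constants. A natural next step is to determine this trade-off along a moving training trajectory.

**Limitations.** The results concern a fixed parameter and i.i.d. batches, and we report no experiments. The lower bounds are worst-case over Jacobians, so known architectural structure or a well-specified model may allow better rates. Tuning Algorithm 1 uses $Q$, although $T_{\phi_*}$ does not. The classification constants deteriorate for large logits. Our operator-norm aggregation takes time exponential in $d$, whereas the Frobenius-optimal estimator is a plain average.

## A Proofs

### A.1 Proof of Theorem 3.1

Let $a(\lambda)=\mathbb Ee^{-\lambda\ell}=(\mathbb Ee^{-\lambda L})^{1/n}$. Under $\mathbb E_\lambda$ the examples remain i.i.d., each with density $e^{-\lambda\ell}/a(\lambda)$ relative to its original law. Hence $n\operatorname{Cov}_\lambda(g)=\operatorname{Cov}_\lambda(s)$, and

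$$\Gamma(\lambda)=\mathbb E[e^{-\lambda\ell}ss^\top].\tag{5}$$

We apply Tonelli's theorem to the quadratic forms of (5). For the squared loss, $\frac12\int_0^\infty e^{-\lambda\ell}d\lambda=r^{-2}$, which proves (a). For classification, $\sum_{j\ge1}e^{-j\ell}=p_y/(1-p_y)=\phi_*$. This proves (b) and shows that $F=\mathbb E[\phi_*ss^\top]$.

For (c), let $p$ be the softmax vector, so that $M=\operatorname{diag}(p)-pp^\top$. Since $y$ is one-hot,

$$My=-p_yr,\qquad y^\top My=p_y(1-p_y),\qquad y^\top r=p_y-1.$$

Cauchy–Schwarz gives $M\succeq Myy^\top M/(y^\top My)=\phi_*rr^\top$. Thus $G\succeq F$, as in [9].

Conversely, fix $P\succeq0$. Since $\dim r^\perp\ge2$ and $\dim\ker M=1$, we can choose a measurable $b(z)\perp r$ with $b^\top Mb=1$. Draw $\zeta\sim N(0,P)$ independently, and set

$$J'=-\frac{sy^\top}{1-p_y}+\zeta b^\top.$$

Then $J'r=s$. Since $y^\top Mb=0$, we also have $J'MJ'^\top=\phi_*ss^\top+\zeta\zeta^\top$, whose mean is $F+P$. ∎

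### A.2 Proof of Theorem 3.2

Fix a unit vector $v$. Put $c=\mathbb E\phi$, $m=\mathbb Ev^\top s$, $Y=\phi-c$ and $X=v^\top s-m$. By (1) and (2),

$$m^2\le\rho,\qquad\mathbb EX^2\le\rho,\qquad\mathbb E[X^4\mid z]\le8(\|r\|^4+\rho^2),\qquad \mathbb EX^4\lesssim\rho^2.$$

For batch $k$, let $W_k=\sum_iY_i$ and $P_k=n^{-1/2}\sum_iX_i$. Then

$$v^\top T_\phi v=\tfrac12(W_1+W_2-2W_3+\bar\phi_3)(P_1-P_2)^2+\tfrac1{\sqrt n}(W_1-W_2)(P_1-P_2)\,v^\top g_3+\bar\phi_3(v^\top g_1)(v^\top g_2).$$

**Mean.** Independence gives $\mathbb E[W_kP_k^2]=\mathbb E[YX^2]$ and $\mathbb E[W_kP_k]=\sqrt n\,\mathbb E[YX]$. The three terms therefore have means

$$\mathbb E[YX^2]+c\,\mathbb EX^2,\qquad 2m\,\mathbb E[YX],\qquad cm^2.$$

Their sum is $\mathbb E[(Y+c)(X+m)^2]=\mathbb E[\phi(v^\top s)^2]$.

For any symmetric $N(z)$, its spectral decomposition and (1) give

$$\|\mathbb E[JNJ^\top]\|_{\rm op}\le\mathbb E\|N\|_*.\tag{6}$$

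Taking $N=M-\phi\,rr^\top$ proves the bias bound.

**Second moment.** Since $|v^\top g_k|\le\sqrt\rho+|P_k|$ and $|\bar\phi_3|\le|c|+|W_3|$,

$$|v^\top T_\phi v|\lesssim\Big(|c|+\sum_k|W_k|\Big)\Big(\rho+\sum_kP_k^2\Big).$$

We have $\mathbb EW_k^2=n\operatorname{Var}\phi$ and $\mathbb EP_k^4\lesssim\rho^2$. Different batches are independent, so it remains to bound

$$\mathbb E[W_k^2P_k^4]=n^{-2}\sum\mathbb E[Y_{i_1}Y_{i_2}X_{j_1}X_{j_2}X_{j_3}X_{j_4}].$$

A term vanishes if some index occurs exactly once. There are $O(n^3)$ terms in which three distinct indices occur twice each. By Cauchy–Schwarz, each is at most $\rho^2\operatorname{Var}\phi$ in absolute value.

The remaining $O(n^2)$ terms have at most two distinct indices. By the AM–GM inequality, each is at most

$$\tfrac18\sum_{a=1}^2\sum_{b=1}^4\mathbb E[Y_{i_a}^2X_{j_b}^4]\le\mathbb E[Y^2X^4]+\operatorname{Var}\phi\;\mathbb EX^4.$$

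Finally, $\mathbb E[Y^2X^4]\lesssim\mathbb E[\phi^2\|r\|^4]+\rho^2(c^2+\operatorname{Var}\phi)$. Summing the contributions proves the claim. ∎

### A.3 Proof of Theorem 3.3: upper bound

**Lemma A.1.** *Let $Z_1,\dots,Z_m$, with $m\ge2d+1$, be i.i.d. symmetric matrices such that $\mathbb E(v^\top Zv)^2\le\Sigma$ for all unit $v$. Their average satisfies $\mathbb E\|\bar Z-\mathbb EZ\|_F^2/d\le d\Sigma/m$. There is also an estimator with $\mathbb E\|\widehat Z-\mathbb EZ\|_{\rm op}^2\lesssim d\Sigma/m$.*

*Proof.* By polarisation, each entry of $Z$ has second moment at most $\Sigma$. This gives the first claim.

For the second, take a $1/4$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le9^d$. Every symmetric $B$ satisfies $\|B\|_{\rm op}\le2\max_{v\in\mathcal N}|v^\top Bv|$ [16, Ch. 4]. Form $k=2d+1$ blocks of size $\lfloor m/k\rfloor$. Each block mean of $v^\top Zv$ has variance at most $\varsigma^2=2k\Sigma/m$.

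Let $\hat q(v)$ be the median of these block means, and put $E=\max_{v\in\mathcal N}|\hat q(v)-v^\top(\mathbb EZ)v|$. A median can deviate by more than $t\varsigma$ only if at least half the blocks do. Chebyshev's inequality and a union bound give, for $t\ge6$,

$$\mathbb P(E>t\varsigma)\le9^d2^kt^{-k}\le(6/t)^3.$$

Hence $\mathbb EE^2\lesssim\varsigma^2$. A symmetric minimiser $\widehat Z$ of $\max_{v\in\mathcal N}|v^\top\widehat Zv-\hat q(v)|$ has operator-norm error at most $4E$. ∎

**Few batches.** For every $\phi\in L^2(Q)$,

$$\tau\le D(\phi)+\mathbb E[|\phi|\,\|r\|^2]\le D(\phi)+\sqrt{\kappa V(\phi)}.\tag{7}$$

If $K<12d$, both coefficients in (4) are at least $1/13$, so the infimum is $\gtrsim\tau^2$. By (6), the estimator $\widehat G=0$ has risk at most $\tau^2$. We may therefore assume $K\ge12d$.

**Clipping.** Given $\phi$, let $c=\mathbb E\phi$. Let $\phi'$ be $\phi$ clipped to $[-t_0,t_0]$, where $t_0=|c|+2\operatorname{tr}M/\|r\|^2$. Note that $r\ne0$ almost surely by (2).

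The convex function $t\mapsto\|M-trr^\top\|_*$ is at least as large at $\pm t_0$ as at $0$. Hence $D(\phi')\le D(\phi)$. Also $|\phi'-c|\le|\phi-c|$, which gives $\operatorname{Var}\phi'\le\operatorname{Var}\phi$ and $(\mathbb E\phi')^2\le2c^2+2\operatorname{Var}\phi$. Thus $V(\phi')\le2V(\phi)$. By (2) and (7),

$$\mathbb E[\phi'^2\|r\|^4]\le2\kappa c^2\rho^2+8\kappa\tau^2\lesssim V(\phi)+D(\phi)^2.\tag{8}$$

Run Algorithm 1 with $\phi'$, and abbreviate $V=V(\phi)$ and $D=D(\phi)$. Theorem 3.2 gives $\mathbb E(v^\top T_{\phi'}v)^2\lesssim V+D^2$.

**Without probes.** If $\delta K<d$, the bias is at most $D$, so Lemma A.1 gives risk $\lesssim dV/K+D^2$. This suffices because $d/(d+\delta K)\ge1/2$.

If $D(\phi')=0$, there is no bias and the risk is $\lesssim d(V+D^2)/K$. This suffices because $d/K\le2d/(d+\delta K)$.

**With probes.** In the remaining case, the expected cost of a group is $\mathbb E\pi\le\delta$. Given the batch and $\sigma$, the vector $h=\sum_iJ_i\xi_i/n$ has second moment $\sum_iJ_iN_i^\sigma J_i^\top/n$. Therefore $\mathbb EU=\mathbb E[JNJ^\top]$ and $\mathbb EZ=G$.

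Given the $z_i$, the $o_i$ and $\sigma$, the variables $v^\top J_i\xi_i$ are independent and symmetric. By (1), the conditional fourth moment of $v^\top h$ is at most $3(\sum_i\|\xi_i\|^2/n^2)^2\le3\bar b^2$. With the convention $0/0=0$, it follows that

$$\mathbb E(v^\top Uv)^2\le12\,\mathbb E\frac{\bar b^2}\pi\le12\Big(\mathbb E\bar b^2+\frac{D(\phi')^2}\delta\Big)\lesssim V+\frac{D^2}\delta.$$

The last step uses $\|N\|_*\le\operatorname{tr}M+|\phi'|\|r\|^2$ together with (2), (7) and (8).

Lemma A.1 now gives risk $\lesssim dV/K+dD^2/(\delta K)$. Since $\delta K\ge d$, this is the required bound. Taking the infimum over $\phi$ completes the proof. ∎

### A.4 Proof of Theorem 3.3: lower bound

Let $\Psi(z)$ be a symmetric $C\times C$ matrix with $\|\Psi\|_{\rm op}\le1$. For a given round, write

$$\boldsymbol\Psi=\operatorname{diag}(\Psi(z_1),\dots,\Psi(z_n)),\qquad\mathbf r=(r_i)_i,\qquad\mathbf u=(r_i-\xi_i)_i.$$

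Let the columns of $O$ be an orthonormal basis of the span of the back-propagated vectors. These are $\mathbf u$ in a one-pass round, and $\mathbf u$ and $\mathbf r$ in a two-pass round. For round $k$, put $I_k=\|O^\top\boldsymbol\Psi O\|_F^2$, which is zero if the span is trivial.

**Lemma A.2.** *If a learner satisfies $\mathbb E\sum_kI_k\le\mathcal I$ under every law in $\mathcal P(Q)$, then*

$$\sup_{\mathcal P(Q)}\mathbb E\|\widehat G-G\|_F^2/d\gtrsim\big(\mathbb E\operatorname{tr}(\Psi M)\big)^2\min\{1,d/\mathcal I\}.$$

*Proof.* We first construct a packing. Let $d'=d(d+1)/2$. A symmetric matrix with independent uniform $[-1,1]$ entries on and above the diagonal has operator norm at most $c_1\sqrt d$ with probability at least $1/2$, for an absolute constant $c_1$ [16, Cor. 4.4.8].

A Euclidean ball of radius $t$ in $\mathbb R^{d'}$ has volume at most $(t\sqrt{2\pi e/d'})^{d'}$. Hence a Frobenius ball of radius $d/24$ has probability at most $8^{-d'}$. Take a maximal $d/24$-separated subset of the operator-norm ball and rescale it. This gives at least $4^{d'}$ symmetric matrices $B$ with $\|B\|_{\rm op}\le1$ and pairwise Frobenius distances $\gtrsim\sqrt d$.

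Set $\theta=\frac12\min\{1,d/\mathcal I\}^{1/2}$. For each $B$, let

$$\operatorname{vec}(J)\mid z\sim N\Big(0,\tfrac13\big(I+\theta\,\Psi(z)\otimes B\big)\Big).$$

Directional variances are at most $1/2$, so (1) holds. The corresponding GGN is

$$G_B=\tfrac13\big(\tau I+\theta\,\mathbb E[\operatorname{tr}(\Psi M)]\,B\big).\tag{9}$$

Condition on the past, the current $z_i$ and the learner's choices. The response is then a linear function of $[J_1\cdots J_n]\,O$. This matrix is centred Gaussian with covariance $\frac13\big(I+\theta(O^\top\boldsymbol\Psi O)\otimes B\big)$.

For symmetric $E$ with $\|E\|_{\rm op}\le1/2$,

$$\operatorname{KL}\big(N(0,I+E)\,\|\,N(0,I)\big)=\tfrac12\big(\operatorname{tr}E-\log\det(I+E)\big)\le\tfrac12\|E\|_F^2.$$

The law of the $z_i$ and the learner's decision rules do not depend on $B$. By the chain rule, the transcript under $B$ has divergence at most $\theta^2d\,\mathcal I/2\le d'/4$ from the transcript under $B=0$.

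For a uniformly chosen $B$, Fano's inequality shows that every decoder errs with probability at least

$$1-\frac{d'/4+\log2}{d'\log4}>\frac14.$$

Applying this to the decoder that selects the $G_B$ nearest to $\widehat G$, and using (9), proves the lemma. ∎

**Choosing $\Psi$ by duality.** Put $\alpha=\sqrt{d/K}$ and $\gamma=\sqrt{d/(d+\delta K)}$. On integrable symmetric matrix functions $N(z)$, define the seminorm

$$p(N)=\inf_{\phi\in L^2(Q)}\Big\{\alpha\sqrt{V(\phi)}+\gamma\,\mathbb E\|N-\phi\,rr^\top\|_*\Big\}.$$

Then $p(M)^2$ is at least the infimum in (4). By the Hahn–Banach theorem, there is a linear functional $\Lambda$ with $|\Lambda|\le p$ and $\Lambda(M)=p(M)$. Since $p(N)\le\gamma\,\mathbb E\|N\|_*$, the duality between $L^1$ and $L^\infty$ gives

$$\Lambda(N)=\mathbb E\operatorname{tr}(\Psi N),\qquad\|\Psi\|_{\rm op}\le\gamma\le1.$$

Let $q=r^\top\Psi r$, which lies in $L^2(Q)$. Taking $N=\phi\,rr^\top$ gives $\mathbb E[\phi q]\le\alpha\sqrt{V(\phi)}$ for all $\phi$. Put $\omega=(\mathbb Eq)^2+\operatorname{Var}(q)/n$, and choose $\phi=\mathbb Eq+(q-\mathbb Eq)/n$. Then $\mathbb E[\phi q]=\omega$ and $V(\phi)=\rho^2\omega$. Therefore

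$$\mathbb E\Big(\frac1n\sum_iq_i\Big)^2=\omega\le\alpha^2\rho^2,\qquad\mathbb Eq^2\le n\omega.\tag{10}$$

**Information in a clean round.** Let $R=\|\mathbf r\|^2$ and $a_0=\sum_iq_i/R$. We claim that $\mathbb Ea_0^2\lesssim\alpha^2$. By (10), the event $R\ge n\rho/4$ contributes at most $16\alpha^2$.

On its complement, every $R_{-i}=R-\|r_i\|^2$ is below $(n-1)\rho/2$. We have $\mathbb Ee^{-t\|r\|^2}\le\exp(-t\rho+t^2\kappa\rho^2/2)$ for $t\ge0$. Chernoff's bound with $t=1/(2\kappa\rho)$ therefore gives

$$\mathbb P\big(R_{-i}<(n-1)\rho/2\big)\le e^{-(n-1)/(8\kappa)}.$$

Moreover, $a_0^2\le n\sum_iq_i^2/R_{-i}^2$, and $q_i$ is independent of $R_{-i}$. By Cauchy–Schwarz, (2) and (10), the complement contributes at most

$$n^2\,\mathbb Eq^2\,\frac{\sqrt\kappa}{(n\rho)^2}\,e^{-(n-1)/(16\kappa)}\le\sqrt\kappa\,ne^{-(n-1)/(16\kappa)}\alpha^2\lesssim\alpha^2.$$

**Information gained from noise.** Consider a one-pass round with $\mathbf u\ne0$. Let $\vartheta$ be the angle between the lines spanned by $\mathbf u$ and $\mathbf r$. Since $\sin\vartheta\le\|\mathbf u-\mathbf r\|/\|\mathbf r\|$, the cost of the round is at least $\sin^2\vartheta$.

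The projections onto these two lines differ by $2\sin\vartheta$ in nuclear norm. Hence $|O^\top\boldsymbol\Psi O-a_0|\le2\gamma\sin\vartheta$, and

$$I_k\le2a_0^2+8\gamma^2\,\mathrm{cost}_k.$$

This is trivial for a one-pass round with $\mathbf u=0$. It also holds for a two-pass round, where $I_k\le2\gamma^2$ and the cost is $1$. Summing over rounds,

$$\mathbb E\sum_kI_k\lesssim K\alpha^2+\delta K\gamma^2\le2d.$$

Lemma A.2 gives $\mathcal R_F(\delta)\gtrsim p(M)^2$, as required. ∎

### A.5 Proof of Corollary 3.4

Let $\varepsilon=\delta+d/K$. The infimum in (4) equals $(d/K)\,\mathcal E$, where

$$\mathcal E=\inf_\phi\{V(\phi)+D(\phi)^2/\varepsilon\}.$$

We must show that $\mathcal E\asymp\min\{1,n\varepsilon\}^\nu/\varepsilon$. In every case, $\phi=0$ gives $\mathcal E\lesssim1/\varepsilon$.

**Logistic loss.** The choice $\phi=\phi_*$ gives $\mathcal E\lesssim n$. Since $\phi_*$ is non-constant, $D_0=\inf_{c\in\mathbb R}\mathbb E[r^2|\phi_*-c|]$ is positive. For every $\phi$,

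$$D(\phi)\ge D_0-\mathbb E[r^2|\phi-\mathbb E\phi|]\ge D_0-\sqrt{\kappa V(\phi)/n}.$$

Thus either $D(\phi)\ge D_0/2$ or $V(\phi)\gtrsim n$. This gives $\mathcal E\asymp\min\{n,1/\varepsilon\}$.

**Squared loss.** Let $t=\min\{1,n\varepsilon\}^{1/5}$. If $n\varepsilon<1$, take $\phi=\min\{r^{-2},t^{-2}\}$. Then $D(\phi)\le\mathbb P(|r|\le t)\le t$ and

$$V(\phi)\le n\,\mathbb E\phi^2\lesssim nt^{-3}=t^2/\varepsilon.$$

This proves the upper bound.

For the lower bound, it suffices to consider $\phi$ with $D(\phi)\le t/200$. By Markov's inequality, $3/4\le\phi r^2\le5/4$ outside an event of probability at most $t/50$. Also $\mathbb P(|r|\le t)\ge0.48t$ and $\mathbb P(|r|\ge2)\ge0.04$. Hence

$$\mathbb P\big(\phi\ge\tfrac34t^{-2}\big)\ge0.46t,\qquad\mathbb P\big(\phi\le\tfrac5{16}\big)\ge0.02.$$

The variance is half the mean squared difference of two independent copies, so $\operatorname{Var}\phi\gtrsim t^{-3}$. Therefore $V(\phi)\gtrsim nt^{-3}\ge t^2/\varepsilon$.

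**Softmax loss.** The matrix $M$ has rank $C-1\ge2$, so its second-largest eigenvalue $\lambda_2(M)$ is positive. Since $\phi\,rr^\top$ has rank at most one, $D(\phi)\ge\mathbb E\lambda_2(M)>0$ for every $\phi$. Thus $\mathcal E\asymp1/\varepsilon$. ∎

### A.6 Proof of Theorem 3.5

Constants in this subsection depend on $n$ and $d$.

**Upper bound.** Write $u=1+\lambda$ and $S=ng$. Put $a=\mathbb Ee^{-\lambda\ell}=u^{-1/2}$ and $m=\mathbb E[e^{-\lambda\ell}s]$. By (1), (5) and Gaussian integration, $\|m\|\lesssim u^{-1}$ and $\|\Gamma(\lambda)\|_{\rm op}\le u^{-3/2}$. Independence gives

$$m=\frac{\mathbb E[e^{-\lambda L}S]}{na^{n-1}},\qquad\Gamma(\lambda)=\frac{\mathbb E[e^{-\lambda L}SS^\top]}{na^{n-1}}-(n-1)\frac{mm^\top}a.$$

Define $\widehat\Gamma(\lambda)$ by replacing these expectations with sample means. Use separate halves of the batches for the two factors of $mm^\top$.

Since $2L\sim\chi_n^2$, condition (1) implies, for $j=1,2$,

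$$\mathbb E[e^{-2\lambda L}\|S\|^{2j}]\lesssim\mathbb E[e^{-2\lambda L}L^j]\lesssim u^{-n/2-j}.$$

The estimate of $m$ thus has root-mean-square error $\lesssim K^{-1/2}u^{n/4-1}$, which is $\lesssim u^{-1}$ for $u\le K^{2/n}$. In this range, both terms of $\widehat\Gamma(\lambda)$ have root-mean-square error $\lesssim K^{-1/2}u^{n/4-3/2}$.

Set $\widehat G=\frac12\int_0^{K^{2/n}-1}\widehat\Gamma(\lambda)\,d\lambda$. By Theorem 3.1 and Minkowski's inequality, its root-mean-square error is

$$\lesssim K^{-1/2}\int_1^{K^{2/n}}u^{n/4-3/2}\,du+\int_{K^{2/n}}^\infty u^{-3/2}\,du\lesssim K^{-1/n},$$

where we used $n>2$.

**Lower bound.** It suffices to treat $d=1$, setting the other coordinates of $J$ to zero. We construct two laws with $\mathbb E[J^4\mid z]\le6$. Multiplying $J$ by $6^{-1/4}$ then places both in $\mathcal P(Q)$.

Under the first law, $J\sim N(0,1)$ is independent of $z$. The sum of $k$ copies of $(r^2,s)$ has density

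$$p_k(q,s)=c_k\,q^{(k-3)/2}\exp\Big(-\frac q2-\frac{s^2}{2q}\Big),\qquad q>0.$$

Let $\zeta\ge0$ be a non-zero smooth function supported in $[1,2]$. Let $b(s)=(3s^2-1)\mathbf 1\{|s|\le1\}$, so that $\int b=0$ and $\int s^2b=8/15$. For $0<t\le1$, define

$$\Delta_0(q,s)=c\,t^{-2}\zeta(q/t^2)\,b(s/t),\qquad\Delta=t^{2n}\partial_q^n\Delta_0.$$

Both functions have $L^1$ norm $\lesssim t$. On their support, $p_1\gtrsim t^{-2}$. Hence $|\Delta|\le p_1$ for a small constant $c>0$.

The density $p_1+\Delta$ has the same $q$-marginal as $p_1$ and is at most $2p_1$. Under the second law, draw $z\sim Q$, draw $s$ from this density conditionally on $q=r^2$, and set $J=s/r$. Integrating by parts $n$ times shows that the two values of $G$ differ by

$$\iint\frac{s^2}q\,\Delta\,dq\,ds=\frac{8c\,n!}{15}\,t\int\frac{\zeta(q)}{q^{n+1}}\,dq\asymp t.$$

We claim that $\|\Delta*p_k\|_1\lesssim t^{k+1}$ for $0\le k\le n-1$, where $p_0$ is the unit mass at the origin. The case $k=0$ is clear. For $k\ge1$, the region $q\le4t^2$ contributes at most $\|\Delta\|_1\,\mathbb P(\chi_k^2\le4t^2)\lesssim t^{k+1}$.

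On $q>4t^2$ we have $\Delta*p_k=t^{2n}\Delta_0*\partial_q^np_k$, and $p_k$ is evaluated only where its first argument exceeds $2t^2$. The ratio $\partial_q^np_k/p_k$ is a linear combination of terms $q^{-j}(s^2/q)^l$ with $0\le l\le j\le n$. Integrating over $s$, this region contributes

$$\lesssim t^{2n+1}\int_{2t^2}^\infty(1+q^{-n})\,q^{k/2-1}e^{-q/2}\,dq\lesssim t^{k+1}.$$

This proves the claim. Expanding the convolution power now gives

$$\|(p_1+\Delta)^{*n}-p_n\|_1\le\sum_{k=0}^{n-1}\binom nk\|\Delta\|_1^{\,n-k-1}\|\Delta*p_k\|_1\lesssim t^n.$$

Take $t$ to be a small multiple of $K^{-1/n}$. The two laws of the $K$ observed pairs are then within total variation $1/2$, while their GGNs differ by $\asymp t$. Le Cam's two-point bound gives risk $\gtrsim K^{-2/n}$. ∎

### A.7 Proof of Proposition 3.6

Bounded logits imply $|r|\asymp1$ and $A''\asymp1$, so both schemes cost $\asymp\eta$ per round. Choose $\eta_0$ so that $u_i=r_i-\xi_i$ satisfies $|u_i|\asymp1$ in both schemes.

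**Independent signs.** Take $\Psi=c(\phi_*-\mathbb E\phi_*)/r^2$, with $c>0$ small enough that $|\Psi|\le1$. Then

$$\mathbb E[\Psi r^2]=0,\qquad\mathbb E[\Psi A'']=c\operatorname{Var}\phi_*>0.$$

The variables $\Psi(z_i)u_i^2$ are i.i.d. and bounded, with mean $\eta\,\mathbb E[\Psi A'']$. Therefore

$$\mathbb EI_k=\mathbb E\Big(\frac{\sum_i\Psi(z_i)u_i^2}{\sum_iu_i^2}\Big)^2\lesssim\eta^2+\frac1n.$$

Lemma A.2 proves (i), even for estimators that know the signs.

**A shared sign.** In each group of four batches, use the signs $\epsilon,\epsilon,-\epsilon,-\epsilon$, with $\epsilon$ uniform. The perturbed residuals are $u_\pm=r\mp\sqrt\eta\,A''/r$, so

$$u_-^2-u_+^2=4\sqrt\eta\,A''.$$

From the two gradients with sign $\pm$, form

$$T_\pm=\tfrac n2(\tilde g_1-\tilde g_2)(\tilde g_1-\tilde g_2)^\top+\operatorname{sym}(\tilde g_1\tilde g_2^\top).$$

This is (3) with $\phi\equiv1$ and the bounded residual $u_\pm$ in place of $r$. The calculation in Appendix A.2 gives $\mathbb ET_\pm=\mathbb E[u_\pm^2JJ^\top]$ and $\mathbb E(v^\top T_\pm v)^2\lesssim1$.

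Hence $(T_--T_+)/(4\sqrt\eta)$ is unbiased for $G$, with directional second moments $\lesssim1/\eta$. Lemma A.1 proves (ii) when $K\eta\ge12d$. Otherwise the estimator $\widehat G=0$ suffices. ∎
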